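# Mean estimation over convex sets: Can any M-estimator beat the MLE?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian sequence model, the maximum likelihood estimator (MLE) misses the minimax rate over $\ell_p$ balls with $1<p<2$, at essentially the noise levels where linear estimators miss it. We show that this failure is specific neither to the likelihood nor to $\ell_p$. We study M-estimators, which minimize a criterion over the model. The criterion may depend on the noise level and on the shape of the model, but not on its location or orientation, and risk is measured in the worst position.

First, for every compact convex set $K$, the best risk that M-estimators can guarantee over the convex submodels of $K$ is given, up to universal constants, by the local Gaussian width fixed point. The MLE attains it. Hence there is a convex set in $\mathbf R^d$ on which every M-estimator loses a factor of order $\sqrt d$, and the MLE never loses more.

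Second, let $K$ be the unit ball of a uniformly convex norm whose orthogonal symmetries act irreducibly. Then the MLE is a rate-optimal M-estimator on $K$ itself, and we give an explicit formula for its rate. Its ratio to the minimax risk is polynomially equivalent to the same ratio for linear estimators. The constants and the exponent depend only on the modulus of convexity. On these bodies, therefore, an M-estimator can be minimax rate-optimal only if a linear estimator is. The main ingredient extends the Donoho–Johnstone upper bound, up to logarithms, to every irreducible norm ball of type $p$.

## 1 Introduction

Let $\Theta\subset\mathbf R^d$ be compact and convex, and suppose that we observe
$$
Y=\theta^\star+\sigma\xi,\qquad \theta^\star\in\Theta,\qquad \xi\sim\mathsf N(0,I_d).
$$
The loss is squared Euclidean distance. We write $\mathcal M(\Theta,\sigma)$ for the minimax risk and $\mathcal M^{\mathsf L}(\Theta,\sigma)$ for the minimax risk among linear estimators. The MLE is the projection $\Pi_\Theta(Y)$, and $\mathcal R^{\mathsf{MLE}}(\Theta,\sigma)$ is its worst-case risk.

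### 1.1 Two questions raised by $\ell_p$ balls

Fix $p\in(1,2)$ and let $\Theta=\mathsf B_p^d$ be the unit $\ell_p$ ball. Donoho and Johnstone [7] showed that linear estimators are rate-suboptimal when $d^{-1/p}\ll\sigma\ll(\log d)^{-1/2}$. Aolaritei, Jordan, Pathak and Ulichney [1] found that the MLE is rate-suboptimal on the same range, although it is nonlinear and uses the constraint. This suggests two questions.

> *Can the MLE be repaired by replacing the likelihood with a better criterion?*
>
> *Is it a coincidence that the MLE fails exactly where linear estimators fail?*

The first question needs a definition. If the criterion may be tailored to $\Theta$, then any $\Theta$-valued estimator $\tilde\theta$ is the minimizer of $\vartheta\mapsto|\vartheta-\tilde\theta(Y)|$. The likelihood is useful because one criterion serves all models. The following definition isolates that property.

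**Definition 1.** An *M-rule* assigns to every compact convex set $\Theta$ and every $y\in\mathbf R^d$ a point $\hat\theta_\Theta(y)\in\Theta$, in such a way that
$$
\hat\theta_\Theta(y)\in\Theta'\ \text{ and }\ \hat\theta_{\Theta'}(y)\in\Theta\quad\Longrightarrow\quad\hat\theta_\Theta(y)=\hat\theta_{\Theta'}(y).\tag{1}
$$
We require $(g,y)\mapsto\hat\theta_{g\Theta}(y)$ to be Borel, where $g$ ranges over the isometries of $\mathbf R^d$.

Every M-estimator $\hat\theta_\Theta(y)\in\arg\min_{\vartheta\in\Theta}\ell(y,\vartheta)$ satisfies (1), provided that ties are broken by a fixed order on $\mathbf R^d$. No convexity, smoothness or invariance of $\ell$ is needed, and $\ell$ may include any penalty. We define
$$
\mathcal R^{\mathsf M}(\Theta,\sigma):=\inf_{\text{M-rules}}\ \sup_{g}\ \sup_{\theta\in g\Theta}\ \mathbf E\,\big|\hat\theta_{g\Theta}(\theta+\sigma\xi)-\theta\big|^2 .
$$
The criterion may thus be chosen with knowledge of $d$, $\sigma$ and the shape of $\Theta$. The position of the model enters only through the constraint. Clearly $\mathcal M\le\mathcal R^{\mathsf M}\le\mathcal R^{\mathsf{MLE}}$. Following [1], we consider the competitive ratios
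$$
\mathfrak C^{\mathsf L}:=\mathcal M^{\mathsf L}/\mathcal M,\qquad \mathfrak C^{\mathsf M}:=\mathcal R^{\mathsf M}/\mathcal M,\qquad \mathfrak C^{\mathsf{MLE}}:=\mathcal R^{\mathsf{MLE}}/\mathcal M .
$$

### 1.2 Overview of the results

Theorem 1 addresses the first question for an arbitrary compact convex set. The familiar local-width upper bound for the MLE becomes, on a suitable convex submodel, a lower bound for every M-rule.

For norm balls that are uniformly convex and irreducibly symmetric, no submodel is needed. Theorem 2 shows that $\mathcal R^{\mathsf M}$ and $\mathcal R^{\mathsf{MLE}}$ have the same order, and it identifies that order. For $1<p<\infty$, this class includes $\ell_p$ balls, Schatten balls, and $L_p$ balls of spherical harmonics of a given degree.

Theorem 3 bounds the minimax risk of irreducible balls in terms of their type. Together with Theorem 2, it answers the second question. Throughout the class just described,
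$$
c\,(\mathfrak C^{\mathsf L})^{\alpha}\le\mathfrak C^{\mathsf M}\le\mathfrak C^{\mathsf{MLE}}\le 8\,\mathfrak C^{\mathsf L},
$$
where $c,\alpha>0$ depend only on the modulus of convexity. This is Theorem 4.

### 1.3 Organization and notation

**Organization.** Section 2 states the results and the two main tools. Section 3 contains examples, the case of $n$ observations, and a comparison with earlier work. Section 4 proves the theorems, and Appendix A proves the corollaries.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathsf B$ for its unit ball. For a bounded set $D$, put
$$
h_D(y)=\sup_{x\in D}\langle x,y\rangle,\qquad w(D)=\mathbf E\,h_D(\xi),\qquad \operatorname{rad}(D)=\sup_{x\in D}|x| .
$$
A *norm ball* $K$ is an origin-symmetric convex body, and $\|\cdot\|$ denotes its norm. The exponent $q$ is conjugate to $p$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and subscripts record any further dependence. A random vector $X$ is *sub-Gaussian* if $\mathbf E\,e^{\langle\lambda,X\rangle}\le e^{|\lambda|^2/2}$ for all $\lambda$.

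## 2 Main results

### 2.1 Characterizing the risk of M-estimation

For a compact convex set $K$ with at least two points, define
$$
\omega(r):=\sup_{\theta\in K}w\big((K-\theta)\cap r\mathsf B\big),\qquad r_\star:=\sup\{0<r\le\operatorname{diam}K:\ \sigma\,\omega(r)\ge r^2\}.
$$

**Theorem 1 (Local width is the complexity of M-estimation).** *For every such $K$ and every $\sigma>0$,*
$$
\sup_{\Theta\subset K}\mathcal R^{\mathsf M}(\Theta,\sigma)\ \asymp\ \sup_{\Theta\subset K}\mathcal R^{\mathsf{MLE}}(\Theta,\sigma)\ \asymp\ r_\star^2 ,
$$
*where the suprema run over compact convex subsets of $K$.*

See Section 4.2 for the proof. The hard submodel is an explicit cone, and it is the same for all rules.

**Corollary 1.** *For all $d$ and $\sigma$, with suprema over compact convex sets $\Theta\subset\mathbf R^d$ having at least two points,*
$$
\sup_\Theta\mathfrak C^{\mathsf M}(\Theta,\sigma)\ \asymp\ \sup_\Theta\mathfrak C^{\mathsf{MLE}}(\Theta,\sigma)\ \asymp\ \sqrt d .
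$$

To obtain a statement about $K$ itself, we use two properties of a norm ball.

* $K$ is *irreducible* if the group $G=\{U\in O(d):UK=K\}$ has no invariant subspace other than $\{0\}$ and $\mathbf R^d$. In that case every symmetric matrix commuting with $G$ is scalar.
* $K$ is *$\delta$-convex* if $x,y\in K$ and $\|x-y\|\ge\frac12$ imply $\|\frac{x+y}2\|\le1-\delta$. Here $\delta\in(0,\frac14]$. A uniformly convex ball has this property, with $\delta$ equal to its modulus of convexity at $\frac12$.

**Theorem 2 (The MLE is an optimal M-estimator).** *Let $K\subset\mathbf R^d$ be an irreducible, $\delta$-convex norm ball. For every $\sigma>0$,*
$$
\mathcal R^{\mathsf M}(K,\sigma)\ \asymp_\delta\ \mathcal R^{\mathsf{MLE}}(K,\sigma)\ \asymp_\delta\ \min\{\operatorname{rad}(K)^2,\ \sigma w(K),\ \sigma^2d\}.
$$

See Section 4.6 for the proof.

### 2.2 Comparison with the minimax risk

A norm has *type $p\in[1,2]$ with constant $T$* if
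$$
\Big(\mathbf E\Big\|\sum_i\epsilon_ix_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\|x_i\|^p\Big)^{1/p}
$$
for all finite families $(x_i)$, where the $\epsilon_i$ are independent random signs.

**Theorem 3 (A Donoho–Johnstone bound without coordinates).** *Let $K\subset\mathbf R^d$ be an irreducible norm ball of type $p$ with constant $T$. For every $\sigma>0$, the minimax risk $\mathcal M=\mathcal M(K,\sigma)$ satisfies*
$$
\mathcal M\ \lesssim\ \sigma^{2-p}\Big(\frac{T\,w(K)}{d^{1/q}}\Big)^{p}\log^{15}\Big(\frac{e\sigma^2d}{\mathcal M}\Big).
$$
*Equivalently,*
$$
\frac{\sigma w(K)}{\mathcal M}\ \gtrsim\ \frac1T\Big(\frac{\sigma^2d}{\mathcal M}\Big)^{1/q}\log^{-15/p}\Big(\frac{e\sigma^2d}{\mathcal M}\Big).\tag{2}
$$

See Section 4.5 for the proof. For $\mathsf B_p^d$ with fixed $p\in(1,2)$, we have $w(\mathsf B_p^d)\asymp_pd^{1/q}$. Theorem 3 then recovers the rate $\sigma^{2-p}$ of [7], apart from the power of the logarithm, which we have not optimized.

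**Theorem 4 (M-estimators fail where linear estimators fail).** *For every $\delta$ there are $c,\alpha>0$ such that, for all $d$, all $\sigma>0$ and all irreducible $\delta$-convex norm balls $K\subset\mathbf R^d$,*
$$
c\,\mathfrak C^{\mathsf L}(K,\sigma)^{\alpha}\le\mathfrak C^{\mathsf M}(K,\sigma)\le\mathfrak C^{\mathsf{MLE}}(K,\sigma)\le8\,\mathfrak C^{\mathsf L}(K,\sigma).
$$
*If $K$ also has type $p>1$ with constant $T$, then any $\alpha\in(0,1/q)$ is admissible, with $c=c(\delta,p,T,\alpha)$.*

See Section 4.7 for the proof. The threshold $1/q$ cannot be raised. Indeed, for $\mathsf B_p^d$ with $1<p<2$ and $\sigma=d^{-1/2}$, the rates in [1, 7] give $\mathfrak C^{\mathsf L}=d^{1-p/2+o(1)}$ and $\mathfrak C^{\mathsf{MLE}}=d^{(1-p/2)/q+o(1)}$.

### 2.3 A closer look at the two mechanisms

**Why every criterion fails.** For $a\ne b$, the reflection exchanging $a$ and $b$ is
$$
R_{a,b}(x)=b+(x-a)-2\,\frac{\langle x-a,a-b\rangle}{|a-b|^2}\,(a-b).\tag{3}
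$$
Suppose that a reflection fixes the observation and moves a neighborhood of the truth in $\Theta$ to a distant part of $\Theta$. Then (1) prevents a rule from succeeding both on $\Theta$ and on its mirror image. A large Gaussian width supplies such a reflection with constant probability.

**Lemma 1 (Reflection lemma).** *Let $\Theta$ be compact and convex, let $\theta\in\Theta$ and $\varepsilon,r>0$, and put $A=\Theta\cap(\theta+\varepsilon\mathsf B)$. Suppose that a nonempty compact convex set $L$ satisfies:*

1. *$2\varepsilon<|\theta'-\theta|\le2r$ for all $\theta'\in L$;*
2. *$R_{\theta,\theta'}(A)\subset\Theta$ for all $\theta'\in L$;*
3. *$\sigma w(L)\ge8r^2$.*

*Then $\mathcal R^{\mathsf M}(\Theta,\sigma)\ge\varepsilon^2/16$.*

**Why the minimax risk is smaller.** For a random vector $X$ independent of $\xi$, put
$$
\operatorname{mmse}(X)=\mathbf E\,\big|X-\mathbf E[X\mid X+\xi]\big|^2 .
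$$
Independent sparse vectors tend to have nearly disjoint supports, so a sum of $m$ of them is about $m$ times harder to estimate than one. The next result shows that isotropy alone has this effect.

**Proposition 1 (Estimation errors add up).** *Let $X$ be symmetric and sub-Gaussian, with $\mathbf EXX^\top=(k/d)I_d$ and $k>0$. Let $m\ge1$ be an integer with $m^2k\le d$. Put $Z=\sum_{i=1}^mt_iX_i$, where the $X_i$ are copies of $X$, the $t_i$ are standard normal, and all are independent. Then*
$$
\operatorname{mmse}\big(Z/\sqrt{512}\big)\ge2^{-14}\,mk .
$$

In a norm of type $p$, such a sum has size at most of order $m^{1/p}$, while its estimation error has order $m$. Theorem 3 follows by iterating this gain.

## 3 Discussion

### 3.1 Consequences for particular norms

**$\ell_p$ balls.** Here the constants can be made independent of $p$.

**Corollary 2.** *For all $p\in[1,\infty]$, $d\ge1$ and $\sigma>0$, we have $\mathcal R^{\mathsf M}(\mathsf B_p^d,\sigma)\asymp\mathcal R^{\mathsf{MLE}}(\mathsf B_p^d,\sigma)$.*

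For $p\ge1$, the phase diagram found in [1] is therefore that of the best M-rule.

**Schatten balls.** Fix $p\in(1,2)$ and let $K$ be the unit Schatten-$p$ ball of $n\times n$ matrices. It is irreducible. It is also uniformly convex and of type $p$, with constants independent of $n$ [24]. Since $w(K)\asymp n^{1/2+1/q}$, Theorem 2 gives
$$
\mathcal R^{\mathsf M}\asymp_p\mathcal R^{\mathsf{MLE}}\asymp_p\min\{1,\ \sigma n^{1/2+1/q},\ \sigma^2n^2\}.
$$
Theorem 3 gives the familiar bound $(\sigma^2n)^{1-p/2}$ on $\mathcal M$, up to logarithms. At $\sigma=1/n$, every M-rule loses a factor of at least $n^{(1-p/2)/q-o(1)}$.

**Spherical harmonics.** Identify $\mathbf R^d$ with the harmonics of one degree on a sphere, using the $L_2$ norm of the uniform probability measure. Let $K$ be the $L_p$ unit ball of this space, with $1<p<2$ fixed. Then $K\supset\mathsf B$ and $h_K\le\|\cdot\|_{L_q}$, and a standard Gaussian harmonic has variance $d$ at every point. Hence $w(K)\asymp_p\sqrt d$. For $s=\sigma^2d\ge1$ we obtain
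$$
\mathcal R^{\mathsf M}\asymp_p\min\{\operatorname{rad}(K)^2,\ s^{1/2}\},\qquad \mathcal M\lesssim_ps^{1-p/2}\log^{15}(es).
$$
The second bound does not require a basis in which to threshold.

**The hypotheses of Theorem 4.** Neither can be removed. The $\ell_1$ ball is irreducible, and the MLE is rate-optimal on it while linear estimators are not [1, 7]. Sufficiently smooth Besov bodies with both indices equal to $p\in(1,2)$ are weighted $\ell_p$ balls, so they are uniformly convex. On them, too, least squares is rate-optimal [25] while linear estimators are not [8].

### 3.2 Consequences for $n$ observations

Suppose that we observe $n$ independent draws from $\mathsf N(\theta^\star,\tau^2I_d)$, and allow the criterion to depend on the whole sample. The residuals are ancillary and independent of the sample mean. Conditioning on them gives an M-rule for a single observation with $\sigma=\tau/\sqrt n$.

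Our lower bounds are bounds on average risk, under distributions that do not depend on the rule. They therefore survive averaging over the residuals. In particular, they apply to any minimum-distance or minimum-divergence method whose criterion and tie-breaking do not involve the model.

### 3.3 Connections with prior work

**Suboptimality of least squares.** Birgé and Massart [3] exhibited suboptimal minimum contrast estimators. Chatterjee [5] gave a convex set on which the MLE loses a factor $\sqrt d$. Prasadan and Neykov [21] characterized the worst-case risk of the MLE through differences of local widths, and they treated pyramids and $\ell_p$ balls among other examples. These results, like those of [1], analyze particular criteria.

The upper bound in Theorem 1 is standard [5, 21], and it can be far from sharp on $K$ itself [21, Remark 2.5]. The upper bound in Corollary 1 follows, with extra logarithms, from [21, Corollary 2.12]. The contribution of Theorem 1 and Corollary 1 is the lower bound for all rules.

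**Model-dependent methods.** The minimax risk over a convex set is determined by local entropy [16]. The estimator in [16] uses nets of the model. Sieves and $\rho$-estimators [2] also use the model beyond the constraint. Corollary 1 shows that a method which is rate-optimal on all convex sets must violate (1).

**Choice theory.** Condition (1) is Samuelson's weak axiom of revealed preference [23], and it is closely related to a postulate of Chernoff [6]. Rubinstein and Zhou [22] characterized the nearest-point rule by an axiom of this kind together with reflection symmetry. Lemma 1 uses the same idea of reflecting the model. It replaces the symmetry axiom by an average over positions and yields a risk bound.

**Symmetric norms.** For norms invariant under permutations and sign changes, entropy numbers are known [9], and thresholding is nearly minimax [17]. Those arguments rely on coordinates. For $\sigma\asymp\operatorname{rad}(K)$, inequality (2) reduces, up to logarithms, to the bound $w(K)\gtrsim d^{1/q}\operatorname{rad}(K)/T$ that goes back to Figiel, Lindenstrauss and Milman [11]. Theorem 3 may be read as an extension of that bound to all noise levels.

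## 4 Proofs

We use three standard facts about a compact convex set $\Theta$. First, Le Cam's two-point method gives
$$
\mathcal M(\Theta,\sigma)\ge\tfrac1{16}\min\{\sigma^2,\operatorname{diam}(\Theta)^2\}.\tag{4}
$$
Second, the error $\Delta=\Pi_\Theta(Y)-\theta^\star$ satisfies $|\Delta|^2\le\sigma\langle\Delta,\xi\rangle$. Hence
$$
\mathcal R^{\mathsf{MLE}}(\Theta,\sigma)\le\min\{\operatorname{diam}(\Theta)^2,\ \sigma w(\Theta),\ \sigma^2d\}.\tag{5}
$$
Third, $\mathcal M(\Theta,\sigma)$ is nondecreasing in $\sigma$, while $\mathcal M(\Theta,\sigma)/\sigma^2=\mathcal M(\Theta/\sigma,1)$ is nonincreasing. In particular, $\mathcal M(\Theta,\cdot)$ is continuous.

### 4.1 Proof of Lemma 1

Condition 2 gives $L\subset\Theta$. If $\varepsilon<\sigma$, the claim follows from (4). We therefore assume $\sigma\le\varepsilon$, and then also $\sigma\le r$. Define the closed set
$$
\mathcal Z=\{z:\ |z-\theta'|=|z-\theta|\text{ for some }\theta'\in L\}.
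$$

*Step 1: the point $z=\theta+\sigma\xi$ lies in $\mathcal Z$ with probability at least $1/2$.* Fix $\theta_0\in L$. Since $|\theta_0-\theta|>2\sigma$, we have $|z-\theta_0|\ge|z-\theta|$ with probability at least $\mathbf P\{\xi_1\le1\}>0.84$.

If $\sigma h_{L-\theta}(\xi)\ge2r^2$, then some $\theta_1\in L$ satisfies $2\sigma\langle\theta_1-\theta,\xi\rangle\ge|\theta_1-\theta|^2$, that is, $|z-\theta_1|\le|z-\theta|$. The variable $h_{L-\theta}(\xi)$ has mean at least $8r^2/\sigma$. By the Gaussian Poincaré inequality, its variance is at most $4r^2$. By Chebyshev's inequality, this second event fails with probability at most $\sigma^2/(9r^2)\le1/9$.

When both events hold, the intermediate value theorem on $[\theta_0,\theta_1]$ gives $z\in\mathcal Z$.

*Step 2: a rule fails for half of the orientations.* Fix an M-rule. For $U\in O(d)$ and $y,z\in\mathbf R^d$, define $e(U,y,z)\in\Theta$ by
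$$
\hat\theta_{\,y+U(\Theta-z)}(y)=y+U\big(e(U,y,z)-z\big).
$$
Fix $y$ and $z\in\mathcal Z$, and let $\theta'\in L$ satisfy $|z-\theta'|=|z-\theta|$. The reflection $R=R_{\theta,\theta'}$ fixes $z$. Thus $R(x)=z+Q(x-z)$ with $Q\in O(d)$ and $Q^2=I$.

Suppose that $e=e(U,y,z)$ and $e'=e(UQ,y,z)$ both lie in $A$. The estimates for the models $y+U(\Theta-z)$ and $y+UQ(\Theta-z)$ are, respectively,
$$
y+U(e-z)=y+UQ(R(e)-z)\quad\text{and}\quad y+UQ(e'-z)=y+U(R(e')-z).
$$
By condition 2, each estimate belongs to both models. So (1) gives $e=R(e')$. This is impossible, because $|e-\theta|\le\varepsilon$, $|R(e')-\theta'|\le\varepsilon$ and $|\theta-\theta'|>2\varepsilon$.

If $U$ is Haar distributed, then so is $UQ$. Therefore
$$
\mathbf P_U\{|e(U,y,z)-\theta|>\varepsilon\}\ge\tfrac12\qquad\text{for all }y\in\mathbf R^d,\ z\in\mathcal Z.\tag{6}
$$

*Step 3: averaging over positions.* Let $b\sim\mathsf N(0,s^2I_d)$, a Haar distributed $U$, and $z=\theta+\sigma\xi$ be independent. Use the model $b+U\Theta$ with true mean $b+U\theta$. The observation can be realized as $y=b+Uz$. The model then equals $y+U(\Theta-z)$, and the error of the rule is $|e(U,y,z)-\theta|$.

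Given $(U,z)$, the law of $y$ is within total variation distance $|z|/(2s)$ of $\mathsf N(0,s^2I_d)$. Replacing $y$ by an independent vector with the latter law, and using (6) and Step 1, we find
$$
\mathbf P\{|e(U,y,z)-\theta|>\varepsilon\}\ge\frac14-\frac{\mathbf E|z|}{2s}.
$$
Letting $s\to\infty$ shows that the worst-case risk is at least $\varepsilon^2/4$. ∎

We record the form of the lemma that we need for norm balls.

**Lemma 2.** *Let $K$ be a norm ball, let $\varepsilon,r>0$, and let $\theta\in K\cap r\mathsf B$. Suppose that*
$$
\operatorname{dist}(\theta,K/4)\ge10\varepsilon,\qquad K\cap(\theta+\varepsilon\mathsf B)\subset\theta+K/2,\qquad\sigma w(K\cap r\mathsf B)\ge32r^2 .
$$
*Then $\mathcal R^{\mathsf M}(K,\sigma)\ge\varepsilon^2/16$.*

*Proof.* Apply Lemma 1 with $L=(K\cap r\mathsf B)/4$. Conditions 1 and 3 are immediate. For $x\in A$ and $\theta'\in L$, formula (3) gives
$$
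\|R_{\theta,\theta'}(x)\|\le\tfrac14+\tfrac12+\tfrac{2\varepsilon}{10\varepsilon}\cdot\tfrac54=1,
$$
which is condition 2. ∎

### 4.2 Proof of Theorem 1

By convexity, $\omega(r)/r$ is nonincreasing. Considering a segment of length $r$ shows that $\omega(r)\ge r/\sqrt{2\pi}$ for $r\le\operatorname{diam}K$. Hence $r_\star>0$, and
$$
\sigma\omega(r)\ge r\,r_\star\qquad\text{for }0<r<r_\star.\tag{7}
$$

**Upper bound.** If $2r_\star>\operatorname{diam}K$, use (5). Otherwise put $r=2r_\star$. Then $\sigma\omega(r)<r^2$, and so $\sigma^2\le2\pi r^2$.

Let $\Delta$ be the error of the MLE over $\Theta\subset K$ at $\theta$, and let $D=(K-\theta)\cap r\mathsf B$. If $|\Delta|>r$, then $r\Delta/|\Delta|\in D$, which gives $|\Delta|\le\sigma h_D(\xi)/r$. Since $\operatorname{Var}h_D(\xi)\le r^2$,
$$
\mathbf E|\Delta|^2\le r^2+\sigma^2\omega(r)^2/r^2+\sigma^2\le(2+2\pi)r^2 .
$$

**Lower bound.** Put $r=r_\star/100$. By (7), we can translate $K$ so that $0\in K$ and $D=K\cap r\mathsf B$ satisfies $\sigma w(D)\ge64r^2$. Since $r\le\frac12\operatorname{diam}K$, there is $\theta\in D$ with $|\theta|=r$. Set
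$$
\Theta=\operatorname{conv}(\{\theta\}\cup D/2),\qquad L=(\theta+D)/8,\qquad\varepsilon=r/100 .
$$
Every $\theta'=(\theta+u)/8\in L$ satisfies $3r/4\le|\theta-\theta'|\le r$. Thus conditions 1 and 3 of Lemma 1 hold.

A point $x\in A$ has the form $\theta+t(v/2-\theta)$ with $v\in D$ and $t\ge0$. As $|v/2-\theta|\ge r/2$, we have $t\le1/50$. By (3), for some $s$ with $|s|\le2\varepsilon/(3r/4)<1/30$,
$$
R_{\theta,\theta'}(x)=\theta'+t\big(\tfrac v2-\theta\big)+s(\theta-\theta')=\Big(\frac{1+7s}8-t\Big)\theta+\frac{1-s}8\,u+\frac t2\,v .
$$
The three coefficients are nonnegative, and their sum is at most $1/2$. Since $0,\theta,u,v\in D$, the point lies in $D/2\subset\Theta$. This is condition 2, and Lemma 1 gives $\mathcal R^{\mathsf M}(\Theta,\sigma)\gtrsim r_\star^2$. ∎

### 4.3 Sub-Gaussian priors

In this subsection $\sigma=1$, and all random vectors have finite second moments. Write $\mathcal I(X)=I(X;X+\xi)$ for the mutual information. We use the following known facts.

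* **(F1)** For compact $\Theta$, the risk $\mathcal M(\Theta,1)$ is the supremum of $\operatorname{mmse}(X)$ over $\Theta$-valued $X$ [14, Chapter 4].
* **(F2)** We have $2\mathcal I(X)=\int_0^1s^{-1}\operatorname{mmse}(\sqrt sX)\,ds$, and the integrand is nonincreasing and at most $\mathbf E|X|^2$ [13]. In particular, $\operatorname{mmse}(X)\le2\mathcal I(X)\le\mathbf E|X|^2$.
* **(F3)** If $X$ is sub-Gaussian, then $\mathbf E\,|\mathbf E[X\mid S]|^2\le2I(X;S)$ for any $S$. This is the Donsker–Varadhan inequality for the test function $x\mapsto\langle\mathbf E[X\mid S],x\rangle$.
* **(F4)** If $V_1,\dots,V_m$ are independent, then $\sum_iI(V_i;S)\le I(V_1,\dots,V_m;S)$.

**Lemma 3.**

*(a) Let $X'$ be a conditionally independent copy of $X$ given $X+\xi$. Then $X^\circ=(X-X')/2$ is symmetric and sub-Gaussian, and $\mathbf E|X^\circ|^2=\operatorname{mmse}(X)/2$.*

*(b) Let $X$ be symmetric and sub-Gaussian, and let $N$ be a norm. There is a symmetric sub-Gaussian vector $\tilde X$ with $N(\tilde X)\le1$ and*
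$$
\mathbf E|\tilde X|^2\ge\frac{\mathbf E|X|^2}{1+\mathbf EN(X)^2}.
$$

*(c) If $K$ is a norm ball and $X\in K+\varepsilon\mathsf B$ is sub-Gaussian, then $\mathbf E|X|^2\le8\varepsilon^2+32\mathcal M(K,1)$.*

*Proof.* (a) The vector $\xi'=X+\xi-X'$ is standard Gaussian, and $X^\circ=(\xi'-\xi)/2$. Convexity of the exponential shows that $X^\circ$ is sub-Gaussian. The other claims hold because $X$ and $X'$ are conditionally independent and identically distributed.

(b) Put $v=\max\{1,N(X)\}$. Let $\tilde X$ have the law of $X/v$ under the probability measure $v^2\,d\mathbf P/\mathbf Ev^2$. It is symmetric, and $\mathbf E|\tilde X|^2=\mathbf E|X|^2/\mathbf Ev^2$. Since $v^2(\cosh(a/v)-1)\le\cosh a-1$ and $\mathbf Ev^2\ge1$,
$$
\mathbf E\cosh\langle\lambda,\tilde X\rangle\le\mathbf E\cosh\langle\lambda,X\rangle\le e^{|\lambda|^2/2}.
$$

(c) Put $k=\mathbf E|X|^2$, $V=\Pi_K(X)$ and $S=V/2+\xi$. Since $|V|\le|X|$, fact (F2) gives $I(X;S)\le k/8$. By (F3), $\mathbf E|\mathbf E[X\mid S]|^2\le k/4$. Therefore
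$$
\tfrac12\sqrt k\le\big(\mathbf E|X-\mathbf E[X\mid S]|^2\big)^{1/2}\le\big(\mathbf E|X-\mathbf E[V\mid S]|^2\big)^{1/2}\le\varepsilon+2\sqrt{\operatorname{mmse}(V/2)} .
$$
As $V/2\in K$, the claim follows from (F1). ∎

We also need a nonexpansive estimator whose degrees of freedom are bounded by the mutual information.

**Lemma 4.** *Let $Y=\theta+\xi$, with $\theta$ random and independent of $\xi$. There is a Lipschitz map $F$ whose Jacobian $J$ is symmetric and satisfies $0\preceq J\preceq I$ almost everywhere, such that*
$$
\mathbf E|F(Y)-\theta|^2=2\,\mathbf E\operatorname{tr}J(Y)\le2\mathcal I(\theta).
$$

*Proof.* Let $\varphi$ be the standard Gaussian density. The density of $Y$ is $f=e^V\varphi$, where $V(y)=\log\mathbf E\,e^{\langle\theta,y\rangle-|\theta|^2/2}$ is finite and convex.

Caffarelli's contraction theorem [4], in the form of [10, Theorem 1], applies to any such density with a finite second moment. It provides a convex function $\psi$ such that $\nabla\psi$ is $1$-Lipschitz and $\nabla\psi(Y)$ is standard Gaussian. The Monge–Ampère equation $f=\varphi(\nabla\psi)\det\nabla^2\psi$ holds almost everywhere [15, Theorem 4.4].

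Put $F(y)=y-\nabla\psi(y)$, so that $J=I-\nabla^2\psi$. Using $1-x\le-\log x$,
$$
\mathbf E\operatorname{tr}J(Y)\le-\mathbf E\log\det\nabla^2\psi(Y)=\mathbf E\log\varphi(\xi)-\mathbf E\log f(Y)=\mathcal I(\theta).
$$
Finally, $F(Y)-\theta=\xi-\nabla\psi(Y)$. Gaussian integration by parts gives
$$
\mathbf E|\xi-\nabla\psi(Y)|^2=2d-2\,\mathbf E\operatorname{tr}\nabla^2\psi(Y)=2\,\mathbf E\operatorname{tr}J(Y).\qquad∎
$$

### 4.4 Proof of Proposition 1

Put $\theta=Z/4$ and $Y=\theta+\xi$. Then $\mathbf E|\theta|^2=mk/16$. By (F2), we can write $\mathcal I(\theta)=\kappa mk/32$ with $\kappa\in[0,1]$. By (F4) and exchangeability,
$$
I(X_1,t_1;Y)\le\kappa k/32.\tag{8}
$$
We show that $\kappa>1/16$. If $\kappa$ were small, $Y$ would reveal a low-dimensional subspace that nearly contains $X_1$. Independent summands barely enter that subspace, so a second observation would be informative about $X_1$, contradicting (8).

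*Step 1: finding the subspace.* Take $F$ and $J$ from Lemma 4. Integration by parts in $t_i$ gives
$$
\mathbf E\,t_i\langle X_i,F(Y)\rangle=\tfrac14\mathbf E\langle X_i,J(Y)X_i\rangle .
$$
Summing over $i$ and applying the Cauchy–Schwarz inequality,
$$
\frac m{16}\,\mathbf E\langle X_1,(I-J(Y))X_1\rangle=\mathbf E\langle\theta,\theta-F(Y)\rangle\le\sqrt\kappa\,\frac{mk}{16}.
$$
Let $P=P(Y)$ be the spectral projection of $J(Y)$ for the eigenvalues above $1/2$. Then $P\preceq2J(Y)$ and $I-P\preceq2(I-J(Y))$. Hence
$$
\mathbf E\operatorname{tr}P\le mk/16,\qquad\mathbf E|PX_1|^2\ge(1-2\sqrt\kappa)\,k.\tag{9}
$$

*Step 2: a second observation.* Keep $X_1$ and resample all other variables independently. Define
$$
u=\tfrac14t'X_1,\qquad v=\tfrac14\sum_{i=2}^mt_i'X_i',\qquad Y'=u+v+\xi' .
$$
The triple $(X_1,t',Y')$ has the same law as $(X_1,t_1,Y)$. Moreover, $Y$ and $Y'$ are conditionally independent given $u$. So (8), data processing and the chain rule give
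$$
\begin{aligned}
\frac{\kappa k}{32}&\ge I(u;Y')\ge I(u;Y'\mid Y)\ge I(u;PY'\mid Y)\\
&\ge I(u;PY'\mid v,Y)-I(v;PY'\mid u,Y)\\
&=I(u;Pu+P\xi'\mid Y)-I(v;Pv+P\xi'\mid Y).
\end{aligned}\tag{10}
$$
The vector $v$ is independent of $Y$ and has covariance at most $\frac{mk}{16d}I$. By (F2), (9) and $m^2k\le d$,
$$
I(v;Pv+P\xi'\mid Y)\le\tfrac12\mathbf E|Pv|^2\le\frac{m^2k^2}{512\,d}\le\frac k{512}.\tag{11}
$$

For the other term, let $S=(Y,t',u+\xi')$. Apply (F2) conditionally on $Y$, and note that conditioning on all of $S$ can only reduce the estimation error. This yields
$$
I(u;Pu+P\xi'\mid Y)\ge\tfrac12\mathbf E|Pu-\mathbf E[Pu\mid S]|^2\ge\tfrac1{32}\Big(\mathbf E|PX_1|^2-\mathbf E\,t'^2|\mathbf E[X_1\mid S]|^2\Big).\tag{12}
$$
For a fixed value of $t'$, the observations $Y$ and $u+\xi'$ are conditionally independent given $X_1$. By (8) and (F2), they jointly carry information at most $(\kappa+t'^2)k/32$ about $X_1$. Thus (F3) gives
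$$
\mathbf E\,t'^2|\mathbf E[X_1\mid S]|^2\le\mathbf E\,t'^2(\kappa+t'^2)\,\frac k{16}\le\frac k4 .
$$
Combining this with (9)–(12), we obtain
$$
\kappa\ge1-2\sqrt\kappa-\tfrac14-\tfrac1{16}.
$$
Hence $\kappa+2\sqrt\kappa\ge11/16$, which forces $\kappa>1/16$.

*Step 3: from information to risk.* Splitting the integral in (F2) at $s=1/32$ gives
$$
\tfrac1{16}\mathbf E|\theta|^2\le2\mathcal I(\theta)\le\tfrac1{32}\mathbf E|\theta|^2+32\operatorname{mmse}(\theta/\sqrt{32}).
$$
Therefore $\operatorname{mmse}(Z/\sqrt{512})\ge2^{-10}\mathbf E|\theta|^2=2^{-14}mk$. ∎

### 4.5 Proof of Theorem 3

By scaling, assume $\sigma=1$. Call a random vector *admissible* if it is sub-Gaussian and its law is $G$-invariant. An admissible vector is symmetric, since $-I\in G$. Its covariance is scalar by irreducibility, and $\mathbf E|X|^2\le d$. We use two constructions.

**Initialization.** By (F1), some prior on $K$ has mmse at least $\mathcal M/2$. Apply Lemma 3(a), multiply by an independent Haar element of $G$, and shrink if necessary. This gives an admissible $X^{(0)}\in K$ with $\mathbf E|X^{(0)}|^2=\mathcal M/4$.

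**Amplification.** Let $X$ be admissible with $\mathbf E|X|^2=k>0$, and let $m^2k\le d$. Apply Lemma 3(a) to the vector $Z/\sqrt{512}$ of Proposition 1, and shrink if necessary. We obtain
$$
X^{[m]}=\tfrac\beta2(Z-Z'),\qquad0<\beta\le1,\qquad\mathbf E|X^{[m]}|^2=2^{-15}mk,\tag{13}
$$
where $Z'$ has the law of $Z$. The construction commutes with $G$, so $X^{[m]}$ is admissible.

We next track the norm. Let $\Lambda(X)$ be the least constant such that
$$
\Big(\mathbf E\Big\|\sum_la_lX_l\Big\|^2\Big)^{1/2}\le\Lambda(X)\,\|a\|_p
$$
for all finite real sequences $a$, where the $X_l$ are independent copies of $X$. The type assumption gives $\Lambda(X^{(0)})\le T$. By the triangle inequality in (13), followed by Minkowski's inequality in $L_{2/p}$,
$$
\Big(\mathbf E\Big\|\sum_la_lX^{[m]}_l\Big\|^2\Big)^{1/2}\le\Lambda(X)\Big(\mathbf E\Big(\sum_l\sum_{i\le m}|a_lt_{li}|^p\Big)^{2/p}\Big)^{1/2}\le\Lambda(X)\,m^{1/p}\|a\|_p .
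$$
Thus $\Lambda(X^{[m]})\le m^{1/p}\Lambda(X)$.

**Iteration.** Define
$$
u_j=d/\mathbf E|X^{(j)}|^2\ge1,\qquad m_j=\lfloor\sqrt{u_j}\rfloor,\qquad X^{(j+1)}=(X^{(j)})^{[m_j]} .
$$
Then $u_0=4d/\mathcal M\ge4$ and $u_{j+1}=2^{15}u_j/m_j\le2^{16}\sqrt{u_j}$. By induction, $u_j\le2^{32}u_0^{2^{-j}}$. For $n=\lceil\log_2\log_2u_0\rceil$, it follows that
$$
u_n\le2^{33},\qquad\prod_{j<n}m_j=2^{15n}\,\frac{u_0}{u_n}\le(2\log_2u_0)^{15}u_0 .
$$
Put $\Lambda=T\big((2\log_2u_0)^{15}u_0\big)^{1/p}$. Then $\mathbf E|X^{(n)}|^2\ge2^{-33}d$ and $\mathbf E\|X^{(n)}\|^2\le\Lambda^2$.

Apply Lemma 3(b) with $N=\|\cdot\|/\Lambda$, then Lemma 3(c) with $\varepsilon=0$, and finally (5). This gives
$$
2^{-34}d\le32\,\mathcal M(\Lambda K,1)\le32\,\Lambda\,w(K).
$$
Substituting the value of $\Lambda$, we get $d^{1/q}\mathcal M^{1/p}\lesssim T\,w(K)\log^{15/p}(ed/\mathcal M)$, which is the claim. ∎

### 4.6 Proof of Theorem 2

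Write $w=w(K)$, $\rho=w/\sqrt d$ and $\Gamma=\min\{\operatorname{rad}(K)^2,\sigma w,\sigma^2d\}$. By (5), $\mathcal R^{\mathsf{MLE}}\le4\Gamma$. It remains to prove that $\mathcal R^{\mathsf M}\gtrsim_\delta\Gamma$.

On $\ell_p$ balls, the hard instances of [1] are sparse boundary points, with the sparsity tuned to the noise level. The next lemma provides a substitute in every irreducible ball.

**Lemma 5 (Hard points exist at every scale).** *Let $K$ be an irreducible norm ball, let $\delta\in(0,\frac14]$, and put $\eta=2^{-30}\delta$. If $\rho/\eta\le r\le\operatorname{rad}(K)$, then some $\theta\in K\cap r\mathsf B$ satisfies $\operatorname{dist}(\theta,(1-\delta)K)>\eta r$.*

*Proof.* Suppose instead that
$$
K\cap r\mathsf B\subset(1-\delta)K+\eta r\mathsf B.\tag{14}
$$
Put $m=2^{24}$ and $\varepsilon=r/32$. Choose $j$ so that $\lambda=(1-\delta)^j$ lies in $[\frac1{2m},\frac1m]$.

Starting from $x_0\in K\cap\frac{\lambda r}2\mathsf B$, we construct points $x_i\in(1-\delta)^iK$ for $i\le j$, with $|x_{i+1}-x_i|\le(1-\delta)^i\eta r$. Given $x_0,\dots,x_i$ with $i<j$, we have
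$$
|x_i|\le\lambda r/2+\eta r/\delta\le\lambda r\le(1-\delta)^ir .
$$
So (14), scaled by $(1-\delta)^i$, supplies $x_{i+1}$. It follows that $x_0\in\lambda K+(\eta r/\delta)\mathsf B$. Dividing by $\lambda$ gives
$$
mK\cap\tfrac r2\mathsf B\subset K+\varepsilon\mathsf B.\tag{15}
$$

By continuity, (4) and (5), there is a noise level at which the minimax risk of $K$ equals $\varepsilon^2$. The lemma is scale invariant, so we may assume that this level is $1$. Let $X^{(0)}\in K$ be the initial vector of Section 4.5, with $\mathbf E|X^{(0)}|^2=\varepsilon^2/4$. By (5) and the hypothesis on $r$,
$$
\varepsilon^2\le w\le\eta r\sqrt d=32\eta\varepsilon\sqrt d .
$$
Hence $m^2\varepsilon^2/4\le d$, and we may form $X=(X^{(0)})^{[m]}$. By (13) and the triangle inequality,
$$
\mathbf E|X|^2=128\varepsilon^2,\qquad\mathbf E\|X\|^2\le m^2 .
$$
The norm $N(x)=\max\{\|x\|/m,\ 2|x|/r\}$ therefore satisfies $\mathbf EN(X)^2\le2$. By Lemma 3(b) and (15), there is a sub-Gaussian vector $\tilde X\in K+\varepsilon\mathsf B$ with $\mathbf E|\tilde X|^2\ge128\varepsilon^2/3$. Lemma 3(c) gives $\mathbf E|\tilde X|^2\le40\varepsilon^2$, a contradiction. ∎

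We also need two theorems of Pisier; see also [20, Chapter 2].

* **(P1)** If $\min\{\|x+y\|,\|x-y\|\}\le2(1-\delta)$ for all $x,y$ in the unit ball, then the norm has type $p(\delta)>1$ with constant $T(\delta)$ [18]. This applies to every $\delta$-convex ball.
* **(P2)** For a norm of type $p>1$ with constant $T$, the Gaussian projection $f\mapsto\sum_i\mathbf E[\xi_if(\xi)]\,\xi_i$ is bounded on vector-valued $L_2$, with norm at most $C(p,T)$ [19].

We use them as in [12]. Let $f=\nabla h_K$, which is defined almost everywhere and takes values in $K$. The matrix $\mathbf E[f(\xi)\xi^\top]$ is the Hessian at $0$ of $x\mapsto\mathbf Eh_K(x+\xi)$. It is symmetric, commutes with $G$ and has trace $w$, so it equals $(w/d)I$. Thus (P1) and (P2) give, for some $C_\delta\ge1$,
$$
(w/d)\,\big(\mathbf E\|\xi\|^2\big)^{1/2}\le C_\delta.\tag{16}
$$

This has two consequences. First, when $\sigma=1$, apply Lemma 3(b) and (c) to $X=\min\{1,w/d\}\,\xi$. After rescaling, we get for every $\sigma$
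$$
\mathcal M(K,\sigma)\gtrsim_\delta\min\{\sigma^2d,\rho^2\}.\tag{17}
$$
Second, by (16) and Markov's inequality, the event $E=\{\|\xi\|\le2C_\delta d/w,\ |\xi|\le2\sqrt d\}$ has probability at least $1/2$. On $E$, the point $w\xi/(2C_\delta d)$ lies in $K\cap\rho\mathsf B$. Also $\mathbf E[\xi_i^2\mathbf 1_E]\gtrsim1$ for every $i$. Hence there is $b=b(\delta)\in(0,1]$ with
$$
w(K\cap\rho\mathsf B)\ge b\,w.\tag{18}
$$

**Completing the proof.** Put $r^2=b\Gamma/32$, so that $r\le\operatorname{rad}(K)$. If $r<\rho/\eta$, then $\Gamma\lesssim_\delta\min\{\sigma^2d,\rho^2\}$, and (17) suffices.

Otherwise take $\theta$ from Lemma 5 and put $\varepsilon=\eta r/10$. We check the hypotheses of Lemma 2.

* Since $K/4\subset(1-\delta)K$, we have $\operatorname{dist}(\theta,K/4)\ge10\varepsilon$.
* If $x\in K$ and $|x-\theta|\le\varepsilon$, then $(x+\theta)/2\notin(1-\delta)K$. By $\delta$-convexity, $\|x-\theta\|<1/2$.
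* Since $r\ge\rho$, inequality (18) gives $\sigma w(K\cap r\mathsf B)\ge b\Gamma=32r^2$.

Lemma 2 now gives $\mathcal R^{\mathsf M}(K,\sigma)\ge\varepsilon^2/16\gtrsim_\delta\Gamma$. ∎

### 4.7 Proof of Theorem 4

Put $R=\operatorname{rad}(K)$. The uniform law on the $G$-orbit of a point of $K$ of Euclidean norm $R$ has covariance $(R^2/d)I$. Under this prior, every linear estimator has average risk at least $R^2\sigma^2d/(R^2+\sigma^2d)$. The estimator $R^2Y/(R^2+\sigma^2d)$ attains this bound uniformly over $K$. Hence
$$
\tfrac12\min\{R^2,\sigma^2d\}\le\mathcal M^{\mathsf L}\le\min\{R^2,\sigma^2d\}.
$$
Together with (5), this gives $\mathfrak C^{\mathsf{MLE}}\le8\mathfrak C^{\mathsf L}$.

For the lower bound, Theorem 2 gives
$$
\mathfrak C^{\mathsf M}\gtrsim_\delta\min\Big\{\frac{R^2}{\mathcal M},\ \frac{\sigma^2d}{\mathcal M},\ \frac{\sigma w(K)}{\mathcal M}\Big\}.
$$
The first two terms are at least $\mathfrak C^{\mathsf L}\ge1$. If $K$ has type $p>1$ with constant $T$ and $0<\alpha<1/q$, then (2) gives
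$$
\frac{\sigma w(K)}{\mathcal M}\gtrsim_{p,T,\alpha}\Big(\frac{\sigma^2d}{\mathcal M}\Big)^\alpha\ge(\mathfrak C^{\mathsf L})^\alpha .
$$
By (P1), we may always take $p$ and $T$ to depend on $\delta$ alone. ∎

## A Deferred proofs

### A.1 Proof of Corollary 1

**Lower bound.** Let $K=\sigma\operatorname{conv}(\mathsf B\cup\{\pm d^{1/4}e_1\})$. The estimator $Y_1e_1$ has risk at most $2\sigma^2$ on $K$, and hence on every subset of $K$. For $r=\sigma d^{1/4}/2$,
$$
\sigma\omega(r)\ge\tfrac12\sigma^2\,\mathbf E|\xi|\ge\tfrac12\sigma^2\sqrt{d/2}\ge r^2 .
$$
By Theorem 1, some $\Theta\subset K$ has $\mathcal R^{\mathsf M}(\Theta,\sigma)\gtrsim\sigma^2\sqrt d$.

**Upper bound.** Let $K$ be any compact convex set, and put $\mathcal M=\mathcal M(K,\sigma)$. If $\operatorname{diam}K\le\sigma$, then (4) and (5) give $\mathfrak C^{\mathsf{MLE}}\le16$. Otherwise $\mathcal M\ge\sigma^2/16$.

Fix $\theta\in K$ and $r>0$, and put $D=(K-\theta)\cap r\mathsf B$. Let $X=\nabla h_D(\xi)$, $S=X+2\sigma\xi'$ and $\hat X=\mathbf E[X\mid S]$, where $\xi'$ is an independent copy of $\xi$. Then
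$$
\mathbf E|X-\hat X|^2\le\mathcal M(K,2\sigma)\le4\mathcal M,\qquad I(\xi;S)\le r^2/(8\sigma^2).
$$
By (F3) and the Cauchy–Schwarz inequality,
$$
w(D)=\mathbf E\langle X-\hat X,\xi\rangle+\mathbf E\langle\hat X,\mathbf E[\xi\mid S]\rangle\le2\sqrt{d\mathcal M}+\frac{r^2}{2\sigma}.
$$
It follows that $r_\star^2\le4\sigma\sqrt{d\mathcal M}\le16\sqrt d\,\mathcal M$. Theorem 1 completes the proof. ∎

### A.2 Proof of Corollary 2

For $p\ge2$, the MLE is minimax up to a universal constant [1, Theorem 1]. So let $1\le p<2$ and $K=\mathsf B_p^d$, and put $r=r_\star/64<1$. By Theorem 1, it suffices to show that $\mathcal R^{\mathsf M}\gtrsim r^2$.

Symmetry gives $\omega(r)\le2w(K\cap r\mathsf B)$. By (7), $\sigma w(K\cap r\mathsf B)\ge32r^2$. In particular, $r\le\sigma\sqrt d$. If $r<d^{1/2-1/p}$, then $r\mathsf B\subset K$, and so $\mathcal M\gtrsim\min\{r^2,\sigma^2d\}=r^2$.

Otherwise, let $k\le d$ be the least integer with $k^{1/2-1/p}\le r$. As in [1], take $\theta=k^{-1/p}(\mathbf 1_k,0)$. Then $r/\sqrt2\le|\theta|\le r$. Put $\varepsilon=|\theta|/20$. Since $h_K(\theta)=|\theta|^2$,
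$$
\operatorname{dist}(\theta,K/4)\ge\tfrac34|\theta|\ge10\varepsilon .
$$
Let $x\in K$ satisfy $|x-\theta|\le\varepsilon$. By Hölder's inequality, the first $k$ coordinates of $x-\theta$ have $\ell_p$ norm at most $1/20$. The remaining coordinates of $x$ therefore satisfy $\sum_{i>k}|x_i|^p\le1-(19/20)^p\le1/10$. Thus $\|x-\theta\|_p^p\le3/20\le2^{-p}$. Lemma 2 gives $\mathcal R^{\mathsf M}\gtrsim r^2$. ∎
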